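# GLOBAL CONVERGENCE OF UNSAFEGUARDED CONJUGATE GRADIENT METHODS ON GENERIC FUNCTIONS WITH STEPLENGTHS OF LIMITED PRECISION

Claude

*Autonomous unpublished manuscript*

*In this paper, we study the modified Liu-Storey (MLS) method with the standard Armijo line search and without its cautious restart. Fix a starting point and a function with bounded level sets and locally Lipschitz gradient. We prove that, after an explicit random perturbation of the function with arbitrarily small $C^2$ norm $\tau$, the method is globally convergent (in the sense $\liminf\|g_k\|=0$) with probability one. With high probability it finds a gradient of norm below $\varepsilon$ within $\varepsilon^{-2}$ iterations times a polynomial in the dimension, $1/\tau$ and $\log(1/\varepsilon)$. If the steplengths have a bounded average number of significant digits, the same results hold for the MLS and untruncated Hager-Zhang methods with Wolfe steps, and for the Hestenes-Stiefel method with strong Wolfe steps and sufficient descent.*

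**Keywords:** Conjugate gradient method; Armijo line search; Wolfe line search; Generic global convergence; Smoothed complexity.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $n\ge2$ and $f$ is smooth but need not be convex. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2}$$

where $g_k=\nabla f(x_k)$. We write $y_{k-1}=g_k-g_{k-1}$ and use the Euclidean norm. Global convergence means that some $g_k$ vanishes or $\liminf\|g_k\|=0$.

The Hestenes-Stiefel (HS) [1], Polak-Ribière-Polyak (PRP) and Liu-Storey (LS) [2] formulas coincide under exact line search, and so do many of their modifications; see the survey [3]. Powell [4] showed that the common method can cycle with gradients bounded away from zero. Failure can occur with Wolfe steps [5], and Diao [6] recently obtained it for arbitrary strong Wolfe constants on a function with unbounded level sets.

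For this reason, convergence theorems for these formulas on nonconvex functions rely on a safeguard. Gilbert and Nocedal [7], Hager and Zhang [8] and Dai and Kou [9] truncate $\beta_k$ from below. Grippo and Lucidi [10] strengthen the line search. The $O(\varepsilon^{-2})$ complexity bounds in [11,12] are obtained with restarts.

Li, Chen and Qu [13] added a correction of Hager-Zhang type to the LS formula. Their MLS method gives sufficient descent for every steplength. They proved its convergence with a strengthened Armijo-type search. For the standard Armijo and Wolfe searches they left the question open and introduced a cautious restart.

The purpose of this paper is to show that, for a generic function, no safeguard is needed as long as the steplengths have limited precision. Backtracking steplengths always have this property. We perturb the objective once, at random, in the spirit of prevalence [14] and smoothed analysis [15]. The algorithm itself is unchanged. To our knowledge, no generic convergence theorem or smoothed complexity bound was known for the unsafeguarded methods treated here.

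The idea is as follows. A run can stall only by taking many long steps that end where the slope along the step is very small. At a point far from all earlier iterates the perturbation makes this unlikely, so these steps must return close to earlier iterates. But our formulas make $d_k$ very sensitive to $g_k^Td_{k-1}$, which is also random. A steplength with few digits cannot compensate for this. As in the smoothed analysis of local search [16], we make the argument rigorous by a union bound over all possible sequences of moves.

Section 2 describes the methods and the perturbation. Section 3 gives two estimates for the search directions. In Section 4 we prove the complexity bound and global convergence. Section 5 gives a faster rate in fixed dimension and a Baire category theorem.

## 2. The algorithms

We consider

$$\beta_k=\frac{g_k^Ty_{k-1}}{\Delta_k}-t\,\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{\Delta_k^2} \tag{3}$$

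with one of the following choices.

- **MLS method** [13]: $\Delta_k=-g_{k-1}^Td_{k-1}$ and $t>1/4$.
- **HZ method:** $\Delta_k=d_{k-1}^Ty_{k-1}$ and $t>1/4$. The values $t=2$ and $t=1$ give the untruncated formulas of [8] and [9].
- **HS method:** $\Delta_k=d_{k-1}^Ty_{k-1}$ and $t=0$.

For $t>1/4$ and $\Delta_k\ne0$ one has $-g_k^Td_k\ge(1-\frac1{4t})\|g_k\|^2$; see [8,13] or (14) below. The Armijo condition and the curvature condition are

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{5}$$

with $\delta,\sigma\in(0,1)$. The standard Armijo search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ satisfying (4), where $\rho\in(0,1)$. A Wolfe step satisfies (4) and (5). A strong Wolfe step satisfies (4) and $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

To measure precision, fix a countable set $S\subset(0,\infty)$ and a function $b:S\to[1,\infty)$ such that

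$$\sum_{\alpha\in S\cap[2^j,2^{j+1})}\frac1{b(\alpha)}\le1\qquad\text{for every integer }j. \tag{6}$$

The *precision* of $\alpha_0,\dots,\alpha_N\in S$ is the geometric mean $b_N$ of $b(\alpha_0),\dots,b(\alpha_N)$. There are two main examples.

- For $S=\{\rho^j\}$, take the constant $b=1+1/\log_2(1/\rho)$.
- For the set of positive dyadic rationals, take $b(\alpha)=4^{\mathrm{dig}(\alpha)}$, where $\mathrm{dig}(\alpha)$ is the number of significant binary digits. Then $\log_4b_N$ is the average number of digits.

**Algorithm 2.1.** (No restart and no truncation.)

Step 0. Choose $x_0$ and put $k=0$.

Step 1. If $g_k=0$, stop.

Step 2. Form $d_k$ from (2) and (3).

Step 3. Choose $\alpha_k\in S$ by a line search.

Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

Let $0<\kappa\le1$. We call a finite or infinite run *$\kappa$-admissible* if each of its steps satisfies

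$$\begin{aligned}-g_k^Td_k&\ge\kappa\|g_k\|^2>0,&\qquad f(x_k)-f(x_{k+1})&\ge-\kappa\alpha_kg_k^Td_k,\\ \alpha_k\|d_k\|^2&\ge-\kappa g_k^Td_k,& \Delta_{k+1}&\ge-\kappa g_k^Td_k,\end{aligned} \tag{7}$$

and, for the HS method only, $|g_{k+1}^Td_k|\le-g_k^Td_k$. A run is *admissible* if this holds for some $\kappa$. The rule that selects the steplengths is otherwise arbitrary and may use full knowledge of $f$.

We next define the perturbation. Let $\chi:R\to[0,1]$ be a $C^\infty$ function that vanishes outside $(0,1)$, equals 1 on $[\frac1{3n+3},1-\frac1{3n+3}]$, and satisfies $\chi'=O(n)$, $\chi''=O(n^2)$. Let $\Phi(x)$ be the product of the values of $\chi$ at the coordinates of $x$. Following a standard shifted-grid construction, put

$$V=\bigcup_{i=0}^n\Big(Z^n+\tfrac{i}{n+1}(1,\dots,1)\Big),\qquad Q=\big[\tfrac1{2n+2},1-\tfrac1{2n+2}\big]^n .$$

Each coordinate of a point is at distance less than $\frac1{2n+2}$ from $Z+\frac i{n+1}$ for at most one $i$. Hence the cubes $v+Q$, $v\in V$, cover $R^n$. Let $A_{j,v}$ be independent vectors, uniformly distributed in the unit ball, and set

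$$h(x)=\frac1{C_*n^5}\sum_{j\ge1}\frac{4^{-j}}{j^2}\sum_{v\in V}\Phi(2^jx-v)\,A_{j,v}^T(2^jx-v). \tag{8}$$

For $\|A\|\le1$, the function $\Phi(x)A^Tx$ and its first two derivatives have norms $O(n^4)$. At each point, at most $n+1$ terms contribute for each $j$. So $h\in C^2$, and for a suitable absolute constant $C_*\ge1$ we always have $|h|,\|\nabla h\|,\|\nabla^2h\|\le1$.

The objective is

$$f=F+\tau h,\qquad0<\tau\le1.$$

The function $F$, the point $x_0$, the formula (3) and the pair $(S,b)$ are fixed before $h$ is drawn. If $2^jx-v\in Q$, the term with index $(j,v)$ contributes to $\nabla f(x)$ exactly

$$s(j)A_{j,v},\qquad s(j)=\frac{\tau\,2^{-j}}{C_*n^5j^2}. \tag{9}$$

**Assumption 2.1.**

I. The set $\{x:F(x)\le F(x_0)+2\tau\}$ lies in the ball of radius $D\ge1$ about $x_0$.

II. $F$ is continuously differentiable on $R^n$, and $\nabla F$ has Lipschitz constant $L-1$ on the closed ball $\mathcal B$ of radius $2D$ about $x_0$.

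We make this assumption throughout. Then $\nabla f$ has Lipschitz constant $L$ on $\mathcal B$. The iterates of an admissible run and a minimizer of $f$ lie within distance $D$ of $x_0$. Therefore

$$\|g_k\|\le2LD,\qquad\|\nabla f\|\le3LD\ \text{ on }\mathcal B,\qquad f(x_0)-\min f\le LD^2. \tag{10}$$

**Lemma 2.1.** *The following runs are $\kappa$-admissible, with $\kappa$ depending only on $t$, $L$ and the line search constants:*

*(i) the MLS method with the standard Armijo search;*

*(ii) the MLS or HZ method with Wolfe steps;*

*(iii) the HS method with strong Wolfe steps such that $g_k^Td_k\le-\sigma_1\|g_k\|^2$ for a constant $\sigma_1>0$, as in [7].*

**Proof.** Condition (5) gives

$$-(1-\sigma)g_k^Td_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2.$$

Together with (4) and sufficient descent, this proves (ii) and (iii).

In (i), only the inequality $\alpha_k\|d_k\|^2\ge-\kappa g_k^Td_k$ needs proof. If $\alpha_k=1$, then $\|d_k\|^2\ge(g_k^Td_k)^2/\|g_k\|^2\ge-(1-\frac1{4t})g_k^Td_k$. Otherwise $\alpha_k/\rho$ violates (4). If $\alpha_k\|d_k\|\le\rho D$, the rejected point lies in $\mathcal B$, and the Lipschitz condition gives $\alpha_k\|d_k\|^2\ge-2\rho(1-\delta)g_k^Td_k/L$. If $\alpha_k\|d_k\|>\rho D$, then (10) gives $\alpha_k\|d_k\|^2\ge-\rho g_k^Td_k/(2L)$. This proves the lemma.

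## 3. Two estimates for the search directions

From now on, $C$ and $c$ denote positive constants that depend only on $t,\kappa,L,D$ and may change from line to line. We write

$$G_k=\|g_k\|,\qquad\omega_k=\frac{-g_k^Td_k}{\|d_k\|},\qquad\ell_k=\alpha_k\|d_k\|,\qquad\Lambda_k=\frac{\ell_k}{\kappa\omega_k},\qquad\Lambda_{-1}=1,$$

and, for $k\ge1$,

$$p_k=\frac{g_k^Td_{k-1}}{\|d_{k-1}\|},\qquad q_k=1+\frac{\omega_k}{\omega_{k-1}}.$$

Thus step $k$ starts with slope $-\omega_k$ and ends with slope $p_{k+1}$. In a $\kappa$-admissible run,

$$\Lambda_k\ge1,\qquad f(x_k)-f(x_{k+1})\ge\kappa\omega_k\ell_k=\kappa^2\Lambda_k\omega_k^2. \tag{11}$$

**Lemma 3.1.** *Each step of a $\kappa$-admissible run satisfies*

$$G_k\le C\Lambda_{k-1}\omega_k,\qquad c\Lambda_{k-1}^{-2}\le\alpha_k\le C/G_k, \tag{12}$$

*and, if $k\ge1$,*

$$|p_k|\le Cq_k\omega_{k-1},\qquad\|d_k\|\le C\Big(1+\frac{\|y_{k-1}\|}{\omega_{k-1}}\Big)^2\omega_k. \tag{13}$$

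**Proof.** The upper bound for $\alpha_k$ follows from $\ell_k\le2D$ and $\|d_k\|\ge\kappa G_k$. For $k=0$ the rest of (12) holds because $\omega_0=G_0$ and $\alpha_0\ge\kappa$.

Let $k\ge1$ and $W=\|y_{k-1}\|\|d_{k-1}\|/\Delta_k$. By (7) and the Lipschitz condition,

$$W\le\frac{\|y_{k-1}\|}{\kappa\omega_{k-1}}\le L\Lambda_{k-1}.$$

Formula (3) reads $\beta_k\|d_{k-1}\|=\gamma G_kW-tW^2p_k$ with $|\gamma|\le1$. Hence

$$-g_k^Td_k=G_k^2-\gamma G_kWp_k+tW^2p_k^2,\qquad\|d_k\|\le(1+W)G_k+tW^2|p_k|. \tag{14}$$

If $t>1/4$, the first expression is at least $c(G_k+W|p_k|)^2$, and the second is at most $C(1+W)(G_k+W|p_k|)$. So

$$\omega_k\ge c\,\frac{G_k+W|p_k|}{1+W}.$$

Since $G_k\ge|p_k|$, we obtain

$$|p_k|\le C\omega_k,\qquad G_k\le C(1+W)\omega_k,\qquad\|d_k\|\le C(1+W)^2\omega_k.$$

For the HS method, the last two bounds follow from $\|d_k\|\le(1+W)G_k$ and $-g_k^Td_k\ge\kappa G_k^2$, while $|p_k|\le\omega_{k-1}$ by admissibility. In all cases $\alpha_k\ge\kappa\omega_k/\|d_k\|\ge c\Lambda_{k-1}^{-2}$. This proves the lemma.

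The second estimate says that $x_{k+1}$ can come close to a given point only if $g_k$ lies in a thin set. Let $k\ge1$, and suppose only that $g_{k-1}^Td_{k-1}<0$ and that $\alpha_k>0$ is given. Put $u=d_{k-1}/\|d_{k-1}\|$ and $\omega=\omega_{k-1}$, and let $\perp$ denote the component orthogonal to $u$. For $x\in R^n$ put

$$B=\frac{\|y_{k-1}^\perp\|^2}{\omega^2},\qquad E=\frac{(g_k^\perp)^Ty_{k-1}^\perp}{\omega^2},\qquad\nu=\frac{u^T(x-x_k)}{\alpha_k\omega},\qquad w=\frac{(x_k-x)^\perp}{\alpha_k}.$$

Define a polynomial $R$ and an exponent $l$ by

$$\begin{aligned}\text{MLS:}\quad&R(z)=E-\nu+z^2-tz\big(B+(1+z)^2\big),&&l=0,\\ \text{HZ:}\quad&R(z)=E(1+z)-tBz-(tz+\nu)(1+z)^2,&&l=2,\\ \text{HS:}\quad&R(z)=E-\nu(1+z),&&l=1.\end{aligned}$$

The coefficients of $R$ depend on $g_k$ only through $g_k^\perp$. With $z=p_k/\omega$ we have $u^Ty_{k-1}=\omega(1+z)$, and so

$$g_k^Ty_{k-1}=\omega^2\big(E+z(1+z)\big),\qquad\|y_{k-1}\|^2=\omega^2\big(B+(1+z)^2\big).$$

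Substitution in (2) and (3) gives, whenever $\Delta_k\ne0$,

$$u^T(x_{k+1}-x)=\alpha_k\omega\,\frac{R(z)}{(1+z)^l},\qquad(x_{k+1}-x)^\perp=\alpha_k(w-g_k^\perp). \tag{15}$$

We define the *margin*

$$\mu_k(x)=\min\Big\{|p_k|,\ \|g_k^\perp-w\|,\ \min_{R(\zeta)=0}|p_k-\omega\zeta|\Big\}. \tag{16}$$

Here $\zeta$ runs over the complex zeros of $R$, and the last term is omitted if $R$ is constant.

**Lemma 3.2.** *For each step $k\ge1$ of a $\kappa$-admissible run and each $x\in R^n$,*

$$\|x_{k+1}-x\|\ge c\,\ell_k\,q_k^{-8}\Big(\frac{\mu_k(x)}{\omega_{k-1}}\Big)^3.$$

**Proof.** Put $\eta=\mu_k(x)/\omega$ and $Z=1+|z|$. We may assume $\eta>0$. By (16) and (13), $\eta\le Z\le Cq_k$. Every zero $\zeta$ of a nonconstant $R$ satisfies

$$1+|\zeta|\le Z+|z-\zeta|\le\frac{2Z}\eta|z-\zeta|.$$

Let $\|R\|_1$ be the sum of the absolute values of the coefficients. Factoring $R$, whose degree is at most three, we get

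$$\|R\|_1\le(2Z/\eta)^3|R(z)|. \tag{17}$$

This is also true if $R$ is constant. Let $J=1+B$ for MLS and HZ, and $J=1+|E|$ for HS. We claim that

$$\|x_{k+1}-x\|\ge c\,\alpha_k\omega J\eta^3Z^{-5},\qquad\|d_k\|\le CJq_k^3\omega. \tag{18}$$

For MLS, the coefficient of $z$ in $R$ is $-tJ$. For HZ, the leading coefficient is $-t$ and $R(-1)=tB$. In both cases $\|R\|_1\ge tJ/2$, so (15) and (17) give the first part of (18). The second part follows from (13), because $\|y_{k-1}\|^2\le\omega^2JZ^2$ and $\omega_k\le q_k\omega$.

For HS, we have $\|R\|_1\ge|R(-1)|=|E|$. The two identities in (15) then show that $\|x_{k+1}-x\|$ is at least $c\alpha_k\omega|E|\eta^3Z^{-4}$ and at least $\alpha_k\omega\eta$. This gives the first part of (18). Next, $u^Td_k=\omega E/(1+z)$, and (7) gives $1+z\ge\kappa$ and $\kappa G_k^2\le\omega_k\|d_k\|$. Hence

$$\|d_k\|\le G_k+\frac{\omega|E|}\kappa\le\frac{\|d_k\|}2+\frac{\omega_k}{2\kappa}+\frac{\omega|E|}\kappa,$$

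which gives the second part.

Inserting $\alpha_k=\ell_k/\|d_k\|$ in (18) proves the lemma.

## 4. Complexity and global convergence

The steplengths chosen by a line search depend on $h$. To remove this dependence, we first fix an arbitrary sequence $\alpha_0,\dots,\alpha_N\in S$ and run (2) and (3) with it, without any acceptance test, for as long as the formulas are defined.

Call $k\in\{1,\dots,N\}$ *regular* if $x_0,\dots,x_k$ are defined and distinct and $g_{k-1}^Td_{k-1}<0$. For regular $k$ put

$$r_k=\min_{i<k}\|x_k-x_i\|,\qquad j_k=\min\{j\ge1:\sqrt n\,2^{-j}<r_k\},\qquad s_k=s(j_k),$$

$$X_k=\min\Big\{1,\ \min_{0\le i\le k}\frac{(k+1-i)^2\mu_k(x_i)}{s_k}\Big\}. \tag{19}$$

For the other $k$ put $X_k=1$. Finally, let

$$\pi(\alpha)=\frac1{4\,b(\alpha)\,(1+|\lfloor\log_2\alpha\rfloor|)^2}.$$

By (6), $\sum_{\alpha\in S}\pi(\alpha)\le1$.

**Lemma 4.1.** *There is an event $\mathcal E_N$ of probability at least $1-2^{-N}$ on which, for all $\alpha_0,\dots,\alpha_N\in S$ simultaneously,*

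$$\prod_{k=1}^NX_k^{-1/2}\le(12\sqrt n)^N\prod_{k=0}^N\pi(\alpha_k)^{-1}. \tag{20}$$

**Proof.** Fix the steplengths. For regular $k$, let $v_k$ be the first $v$, in a fixed enumeration of $V$, with $2^{j_k}x_k-v\in Q$. The term of (8) with index $(j_k,v_k)$ is supported in a closed cube that contains $x_k$ and has diameter less than $r_k$. So this term vanishes near $x_0,\dots,x_{k-1}$.

Fix an index $(j,v)$ and all coefficients except $A=A_{j,v}$. Suppose that, for one value of $A$, the index $k$ is regular and $(j_k,v_k)=(j,v)$. By induction along the run, $x_0,\dots,x_k$ and $g_0,\dots,g_{k-1}$ are then the same for every value of $A$. The same is therefore true of the regularity of $k$, of $(j_k,v_k)$ and of $X_1,\dots,X_{k-1}$. By (9),

$$g_k=\bar g+s_kA$$

with $\bar g$ independent of $A$.

The volumes of the unit balls satisfy $\mathrm{vol}_n\ge2\,\mathrm{vol}_{n-1}/n$, as is seen from an inscribed double cone. Hence a set that meets every line of some fixed direction in length at most $2\eta$ contains $A$ with probability at most $n\eta$. We apply this to each of the at most five quantities in (16). For the second one we use a direction orthogonal to $u$. For the others we use the direction $u$, along which $R$ does not change. This gives

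$$\Pr\big(\mu_k(x_i)\le\eta s_k\big)\le5n\eta.$$

Summing over $i$ with the weights in (19), we get $\Pr(X_k\le\eta)\le9n\eta$. The mean of $X_k^{-1/2}$ with respect to $A$ is therefore at most

$$\int_0^\infty\min\{1,9ny^{-2}\}\,dy=6\sqrt n.$$

Now integrate over the other coefficients, sum over $(j,v)$, and recall that $X_k=1$ if $k$ is not regular. We obtain

$$\mathbb E\prod_{i=1}^kX_i^{-1/2}\le6\sqrt n\ \mathbb E\prod_{i=1}^{k-1}X_i^{-1/2}.$$

Consequently the random variable

$$\sum_{\alpha_0,\dots,\alpha_N\in S}\ \prod_{k=0}^N\pi(\alpha_k)\prod_{k=1}^NX_k^{-1/2}$$

has mean at most $(6\sqrt n)^N$. Let $\mathcal E_N$ be the event that it is at most $(12\sqrt n)^N$. Markov's inequality proves the lemma.

The event $\mathcal E_N$ does not depend on $\kappa$, on the line search or on the target accuracy. The next lemma is the main step. It shows that half of the directions satisfy an angle condition, although the algorithm never tests one.

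**Lemma 4.2.** *There are an absolute constant $a_0$ and a constant $C$ with the following property. Let $0<\varepsilon\le1/e$, $\lambda=\log(1/\varepsilon)$, $N\ge\lambda$ and $\bar b\ge1$, and put*

$$P=C(n\bar b\lambda/\tau)^{a_0}.$$

*Suppose that $\mathcal E_N$ occurs. If a $\kappa$-admissible run with steps $0,\dots,N$ has $b_N\le\bar b$ and $G_0,\dots,G_N\ge\varepsilon$, then at least $N/2$ indices $k\in\{1,\dots,N\}$ satisfy*

$$G_k\le P^2\min\{\omega_k,r_k\}. \tag{21}$$

**Proof.** Since $f$ decreases strictly, all indices are regular. By (20), all $X_k$ are positive. Let $\langle\cdot\rangle$ denote the geometric mean over $k=1,\dots,N$, and put

$$\theta_k=\frac{X_ks_k}{r_k}\in(0,1],\qquad\Theta=\langle1/\theta_k\rangle,\qquad\Lambda=\langle\Lambda_{k-1}\rangle,\qquad M=\lambda+\log\Lambda.$$

We also write $e_k=\omega_k\ell_k$ and $M_k=\lambda+\log\Lambda_{k-1}$. The arithmetic mean of $M_0,\dots,M_N$ is at most $M$. By (10), (11) and (12),

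$$\sum_{k=0}^Ne_k\le C,\qquad e_k\ge c\,\varepsilon^2\Lambda_{k-1}^{-2},\qquad\log(1/e_k)\le CM_k. \tag{22}$$

*Step 1: a bound for $\Theta$.* By (12), $1+|\lfloor\log_2\alpha_k\rfloor|\le CM_k$. The arithmetic-geometric mean inequality gives

$$\prod_{k=0}^N\pi(\alpha_k)^{-1}\le(C\bar bM^2)^{N+1}.$$

So (20) yields $\langle1/X_k\rangle\le Cn\bar b^4M^8$.

Every iterate before $x_k$ has a function value at least $f(x_k)+\kappa e_{k-1}$. By (10), $r_k\ge ce_{k-1}$, and so $j_k\le C\sqrt n\,M_{k-1}$. The minimality of $j_k$ and the bound $r_k\le2D$ give $2^{-j_k}\ge cr_k/\sqrt n$. By (9), $\langle r_k/s_k\rangle\le Cn^7M^2/\tau$. Therefore

$$\Theta\le C(n\bar bM/\tau)^{10}. \tag{23}$$

*Step 2: the nearest earlier iterate.* Taking $i=k$ in (19) and using (13), we have

$$\theta_kr_k\le|p_k|\le\min\{G_k,\ Cq_k\omega_{k-1}\}. \tag{24}$$

Choose $m_k\ge1$ with $r_k=\|x_k-x_{k-m_k}\|$, and put

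$$K_k=\frac{e_{k-m_k}+\dots+e_{k-1}}{e_{k-1}}\ge1.$$

By (11), the Lipschitz condition, (24) and (12),

$$\kappa^2K_k\Lambda_{k-1}\omega_{k-1}^2\le f(x_{k-m_k})-f(x_k)\le G_kr_k+\frac L2r_k^2\le\frac{CG_kr_k}{\theta_k}\le\frac{C\Lambda_{k-1}\omega_kr_k}{\theta_k}.$$

We cancel $\Lambda_{k-1}$. Using first $K_k\ge1$ and then (24), we get

$$r_k\ge\frac{c\,\theta_k\omega_{k-1}}{q_k},\qquad1\le K_k\le\frac{Cq_k}{\theta_k^2}\,\frac{\omega_k}{\omega_{k-1}}. \tag{25}$$

It follows that $q_k\le C\theta_k^{-2}\omega_k/\omega_{k-1}$. Indeed, this is clear if $\omega_k\ge\omega_{k-1}$; otherwise $q_k\le2$ and (25) applies. The product of the ratios $\omega_k/\omega_{k-1}$ is $\omega_N/\omega_0\le C/\varepsilon$. Its $N$th root is at most $C$, because $N\ge\lambda$. Hence

$$\langle q_k\rangle\le C\Theta^2,\qquad\langle K_k\rangle\le C\langle q_k^2\theta_k^{-2}\rangle\le C\Theta^6. \tag{26}$$

*Step 3: a bound for $m_k$.* By the definition of $K_k$,

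$$\frac{m_k}{K_k}\le\sum_{i=0}^{k-1}\frac{e_{k-1}}{e_i+\dots+e_{k-1}}.$$

Sum over $k$, exchange the sums and compare with a logarithmic integral. With (22) this gives

$$\sum_{k=1}^N\frac{m_k}{K_k}\le\sum_{i=0}^{N-1}\Big(1+\log\frac{e_i+\dots+e_{N-1}}{e_i}\Big)\le CNM.$$

Thus $\langle m_k/K_k\rangle\le CM$, and by (26),

$$\langle m_k\rangle\le CM\Theta^6. \tag{27}$$

*Step 4: a bound for $\Lambda$.* Let $1\le k\le N-1$ and $x=x_{k+1-m_{k+1}}$. By (19) and (25),

$$\mu_k(x)\ge\frac{\theta_kr_k}{m_{k+1}^2}\ge\frac{c\,\theta_k^2\,\omega_{k-1}}{q_k\,m_{k+1}^2}.$$

Lemma 3.2, followed by (24) at the index $k+1$, gives

$$c\,\ell_k\,\theta_k^6\,q_k^{-11}m_{k+1}^{-6}\le r_{k+1}\le Cq_{k+1}\omega_k/\theta_{k+1}.$$

Hence

$$\Lambda_k\le Cq_k^{11}q_{k+1}\,\theta_k^{-6}\theta_{k+1}^{-1}\,m_{k+1}^6.$$

Also $\Lambda_0\le C/\varepsilon$, and $q_k$, $1/\theta_k$ and $m_k$ are all at least 1. Taking geometric means and using (26), (27) and (23), we find

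$$\Lambda\le C\Theta^{67}M^6\le C(n\bar bM/\tau)^{676}.$$

Now $M\le\lambda(1+\log\Lambda)$ and $(1+\log\Lambda)^{676}\le C\sqrt\Lambda$. So $\Lambda$ is at most a constant times an absolute power of $n\bar b\lambda/\tau$. By (23), the same is true of $\Theta$.

*Step 5: conclusion.* Put $U_k=G_k/\min\{\omega_k,r_k\}$, which is at least 1. By (12) and (25), $U_k\le C\Lambda_{k-1}q_k^2/\theta_k$. Thus

$$\langle U_k\rangle\le C\Lambda\Theta^5\le P$$

for suitable $a_0$ and $C$. At most half of the numbers $U_k$ can then exceed $P^2$. This proves the lemma.

We can now state the main results.

**Theorem 4.3.** *Let Assumption 2.1 hold, and apply the MLS, HZ or HS version of Algorithm 2.1 to $f=F+\tau h$. There are an absolute constant $a$ and a constant $C_0=C_0(t,\kappa,L,D)$ such that the following holds for $0<\varepsilon\le1/e$, $\bar b\ge1$ and*

$$N\ge C_0\Big(\frac{n\bar b\log(1/\varepsilon)}\tau\Big)^a\varepsilon^{-2}. \tag{28}$$

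*On the event $\mathcal E_N$, and hence with probability at least $1-2^{-N}$, every $\kappa$-admissible run with steps $0,\dots,N$ and precision $b_N\le\bar b$ satisfies*

$$\min_{0\le k\le N}\|g_k\|<\varepsilon.$$

**Proof.** Take $a=4a_0\ge1$ and $C_0\ge1$, so that $N\ge\lambda$. Suppose that all these gradients have norm at least $\varepsilon$. By (10), (11) and (21),

$$LD^2\ge\kappa^2\sum_{k=1}^N\omega_k^2\ge\frac{\kappa^2N\varepsilon^2}{2P^4}.$$

This contradicts (28) when $C_0$ is large enough. This proves the theorem.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3, the following holds with probability one. Every infinite admissible run with*

$$\liminf_{N\to\infty}\frac{\log b_N}{\log N}<\frac1a,$$

*in particular every infinite admissible run of bounded precision, satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** By the Borel-Cantelli lemma, almost surely $\mathcal E_N$ occurs for all large $N$. Suppose that an infinite $\kappa$-admissible run has $\liminf\|g_k\|>0$. None of its gradients vanishes, so $\|g_k\|\ge\varepsilon$ for all $k$ and some $\varepsilon\in(0,1/e]$. By Theorem 4.3, inequality (28) with $\bar b=b_N$ fails for all large $N$. Hence $\liminf(\log b_N/\log N)\ge1/a$. This proves the theorem.

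By Lemma 2.1, both theorems apply to the MLS and HZ methods with Wolfe steps, and to the HS method with strong Wolfe steps and sufficient descent. With binary steplengths, almost surely no such line search can make these methods fail unless its first $N$ steplengths have on average at least a fixed multiple of $\log N$ significant digits for all large $N$.

For the standard Armijo search, the precision condition holds automatically. We obtain the following answer, for generic functions, to the question left open in [13].

**Corollary 4.5.** *Let $F$ have bounded level sets and a locally Lipschitz gradient. Fix $x_0$, $t>1/4$, $\delta,\rho\in(0,1)$ and $\tau\in(0,1]$. With probability one, the MLS method with the standard Armijo search and no restart is globally convergent on $F+\tau h$. It obeys Theorem 4.3 with $\bar b=1+1/\log_2(1/\rho)$. Moreover, for almost every $h$ it is globally convergent from almost every starting point.*

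**Proof.** The method is well defined because every direction is a descent direction. Apply Lemma 2.1(i) and Theorems 4.3 and 4.4 with $S=\{\rho^j\}$. The last assertion follows from Fubini's theorem.

## 5. Two further consequences

The bound (28) is polynomial in $n$. If we allow $n$ to enter the exponent, the dependence on $\varepsilon$ becomes polylogarithmic.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.3, there is an absolute constant $a_1$ such that the following holds with probability one. For every $\kappa$ and $\bar b$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every infinite $\kappa$-admissible run with $\sup_Nb_N\le\bar b$ has $\|g_k\|<\varepsilon$ for some*

$$k\le\big(\log(1/\varepsilon)\big)^{a_1n}.$$

**Proof.** Here $C'$ denotes constants independent of $\lambda$. For a positive integer $\lambda$ put

$$I_\lambda=\int_{\mathcal B}\big(e^{-\lambda}+\|\nabla f(x)\|\big)^{-n}dx.$$

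By (9) with $j=1$, the random vector $\nabla f(x)$ has a density bounded uniformly in $x$. Together with (10), this gives $\mathbb EI_\lambda\le C'\lambda$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $I_\lambda\le\lambda^3$ for all large $\lambda$, and $\mathcal E_N$ occurs for all large $N$.

Let $\lambda$ be large, let $N\ge\lambda$, and suppose that $G_0,\dots,G_N\ge e^{-\lambda}$. For each $k$ satisfying (21), consider the ball with center $x_k$ and radius $G_k/(3P^2+3L)$. By (10), it lies in $\mathcal B$. If $i<k$ are two such indices, then

$$G_k\le P^2\|x_k-x_i\|,\qquad G_i\le(P^2+L)\|x_k-x_i\|.$$

So the balls are disjoint. On the ball about $x_k$ we have $e^{-\lambda}+\|\nabla f\|\le3G_k$. Hence

$$\frac N2\,\mathrm{vol}_n\,(9P^2+9L)^{-n}\le I_\lambda\le\lambda^3,$$

and $N\le C'\lambda^{2a_0n+3}$. Taking $\lambda=\lceil\log(1/\varepsilon)\rceil$ and $a_1=2a_0+2$ proves the theorem.

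Convergence is also generic in a sense that involves no probability. Let $C_b^2$ be the Banach space of $C^2$ functions on $R^n$ that are bounded together with their first two derivatives.

**Theorem 5.2.** *Let $F$ have bounded level sets and a locally Lipschitz gradient. Fix $x_0$, one of the three methods, and a pair $(S,b)$ with $b$ bounded. Then the set of $H\in C_b^2$ for which $F+H$ has an infinite admissible run with $\liminf\|g_k\|>0$ is meagre.*

**Proof.** Let $T_{\kappa,\varepsilon}$ be the set of $H$ for which $F+H$ has an infinite $\kappa$-admissible run with all $G_k\ge\varepsilon$. The set in the theorem is a countable union of such sets. Theorem 4.4, applied to $F+H$ with arbitrarily small $\tau$, shows that $T_{\kappa,\varepsilon}$ has empty interior. It remains to show that it is closed.

Let $H_i\to H$ with $H_i\in T_{\kappa,\varepsilon}$, and choose a run for each $H_i$. Lemma 3.1 is deterministic and applies to these runs with common constants. It gives $\Lambda_k\le C/\omega_k\le C\Lambda_{k-1}/\varepsilon$. So, by (12), each $\alpha_k$ lies in a compact subset of $(0,\infty)$ independent of $i$. Since $b$ is bounded, (6) shows that this subset contains finitely many points of $S$.

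Along a diagonal subsequence, each $\alpha_k$ is therefore eventually constant. The denominators satisfy $\Delta_k\ge\kappa^2\varepsilon^2$. By induction, $x_k$, $g_k$ and $d_k$ converge to a run for $F+H$. The admissibility conditions and the bounds $G_k\ge\varepsilon$ pass to the limit. Hence $H\in T_{\kappa,\varepsilon}$. This proves the theorem.

We close with the limits of these results. They concern generic functions in the $C^2$ sense, and we do not claim them for every function or for smoother perturbations. Apart from the steplengths, arithmetic is exact. The exponents $a$ and $a_1$ are large and have not been optimized, so the bounds give orders of growth and not practical iteration counts. Finally, the uncorrected PRP and LS formulas are not covered, since the proof of Lemma 3.2 does not apply to them.
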